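\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lg}{\mathcal{L}}

\title{\textbf{Mirror descent with long memory for convex programs\\ whose constraints have unequal Lipschitz constants}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how often each of $M$ nonsmooth convex constraints has to be evaluated when their Lipschitz constants differ. Let $\kappa_m\ge1$ be the constant of the $m$-th constraint, multiplied by the size of the domain and divided by the accuracy. Let $\kappa$ be the largest such number, the objective included. We construct a randomized mirror descent method for an arbitrary norm and prox-function. All bounds concern the expected number of oracle calls and are stated up to logarithmic factors.

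If the constants are known, constraint $m$ is called $\kappa_m^{2/3}+\theta_m\kappa_m^2$ times, where $\sum_m\theta_m\le1$. If they are unknown but the constraints are sorted by them, an adaptive version makes $\sum_m\kappa_m^{2/3}+\kappa^2$ calls. Without sorting it makes $MH+\kappa^2$ calls, where $H$ is the largest integer such that $H$ constraints have $\kappa_m^{2/3}\ge H$. For a Euclidean ball of polynomially large dimension and $\kappa_m\ge6$, all three bounds are optimal up to logarithmic factors. The first is optimal for all assignments of prices to the calls at once.
\end{abstract}

\noindent\textbf{Keywords:} mirror descent, functional constraints, oracle complexity, adaptive method, Lipschitz constants, lower bounds.

\section*{Introduction}

Convex programs with many nonsmooth constraints are often solved by switching methods. Such a method steps along the objective at a nearly feasible point, and along a violated constraint elsewhere. The scheme goes back to Polyak \cite{Pol}, and its mirror descent form to Nemirovsky and Yudin \cite{NY}. Versions whose steps and stopping rules use no Lipschitz constants were given in \cite{Bay}.

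Stonyakin, Alkousa, Stepanov and Barinov \cite{SASB} observed that any violated constraint may be used, and that one with a small subgradient brings the stopping rule closer. They recommend their methods for problems whose constraints can be sorted in advance by subgradient norm. However, each step along the objective still requires all constraints to be evaluated, and the iteration bound involves only the largest constant. This leaves two questions. How often does a constraint with a given constant have to be evaluated? And how much is it worth to know the order?

In the notation of the abstract, the methods of \cite{SASB} for Lipschitz problems make $O(M\kappa^2)$ calls to individual functions. The best bounds we know come from work on minimizing a maximum of convex functions, and transfer to constrained problems by a search over the objective value. In the Euclidean case, Carmon, Jambulapati, Jin and Sidford \cite{CJJS} proved the upper bound $\widetilde O(M\kappa^{2/3}+\kappa^{8/3})$ and, for equal constants, the lower bound $\Omega(M\kappa^{2/3}+\kappa^2)$. Here $\widetilde O$ hides logarithmic factors. Asi et al.\ \cite{Asi} reached $\widetilde O(M\kappa^{2/3}+\kappa^2)$, and \cite{Ball} treats smooth functions on Euclidean and simplex domains. These methods work in balls of one radius, set by a bound common to all the functions. They evaluate the mildest constraint in every ball, just as they do the steepest.

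This paper answers both questions up to logarithmic factors, for randomized methods in high dimension.
\begin{itemize}
\item Suppose that the constants are known and that a call to function $m$ has price $c_m$. The optimal expected cost is
\[
\sum_m c_m\kappa_m^{2/3}+\max_m c_m\kappa_m^2 .
\]
One method attains it for all prices at once (Theorem \ref{th:known}).
\item With unit prices, knowing the order of the constants is as good as knowing their values (Corollary \ref{cor:sorted}).
\item Without the order, the optimal number of calls is $MH+\kappa^2$, where $H$ is the Hirsch index of the numbers $\kappa_m^{2/3}$ (Corollary \ref{cor:unsorted}). This can be polynomially larger than the sorted bound and polynomially smaller than $M\kappa^{2/3}+\kappa^2$.
\end{itemize}
The upper bounds hold for every norm and prox-function, given a bound on the prox-function at a solution. The lower bounds (Theorem \ref{th:lower}) are for a Euclidean ball of polynomially large dimension and $\kappa_m\ge6$.

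The main tool is a mirror descent step that is attracted to all previous iterates, with weight $1/(s(s+1))$ at lag $s$. Its regret inequality controls the oscillation of the trajectory on all time scales simultaneously (Lemma \ref{lem:memory}). Each constraint can therefore follow the same trajectory at its own resolution. A small correction of the step size then allows pieces of the trajectory to be discarded when an underestimated constant is discovered.

Several ingredients are borrowed. Sampling from outdated exponential weights with a correcting factor comes from \cite{CJJS}, and subgradients at running averages come from \cite{NS,Cut}. Proximal terms with several centres occur in \cite{Lan,AZ}. Lower bounds on regret are used to control the movement of iterates in \cite{APFS}. The step correction rests on an elementary inequality used in \cite{CMS}. The hard functions are versions of those in \cite{CJJS,NY,WS}.

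\section{Problem statement and auxiliary notions}

Let $X$ be a closed convex subset of a finite-dimensional normed space $(E,\|\cdot\|)$, and let $\|\cdot\|_*$ be the dual norm. Consider the problem
\begin{equation}\label{problem}
f(x)\to\min_{x\in X},\qquad g_m(x)\le0,\quad m=1,\dots,M,
\end{equation}
with convex $f$ and $g_m$. We assume that it has a solution $x_*$, and write $f^*=f(x_*)$ and $g_0=f$. A point $x\in X$ is an \emph{$\varepsilon$-solution} if $f(x)\le f^*+\varepsilon$ and $g_m(x)\le\varepsilon$ for all $m\ge1$.

A \emph{call} to function $m$ at $x\in X$ returns $g_m(x)$ and a subgradient $\nabla g_m(x)$, determined by $m$ and $x$. We assume that $\|\nabla g_m(x)\|_*\le L_m$ on $X$, and refer to the bounds $L_m$ as the Lipschitz constants. The number of calls to function $m$ is denoted by $n_m$. Only calls are counted.

Let $d$ be a prox-function, that is, a continuously differentiable and $1$-strongly convex function on $X$. Let $x^0$ be its minimizer, with $d(x^0)=0$. The Bregman divergence is
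\[
V(x,y)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle\ge\tfrac12\|y-x\|^2 .
\]
As in \cite{SASB}, a number $\Theta_0>0$ with $d(x_*)\le\Theta_0^2$ is given. Put
\[
\kappa_m=\max\Big\{1,\frac{L_m\Theta_0}{\varepsilon}\Big\},\qquad
\kappa=\max_{0\le m\le M}\kappa_m,\qquad \Lg=\ln(3M\kappa).
\]
Let $H$ be the largest integer $j$ such that at least $j$ of the numbers $\kappa_1^{2/3},\dots,\kappa_M^{2/3}$ are $\ge j$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

For the upper bounds we replace $X$ by the compact set $\{x\in X:d(x)\le\Theta_0^2\}$. We also divide the norm by $\Theta_0$ and $d$ by $\Theta_0^2$. This changes neither $f^*$ nor the $\kappa_m$. Thus we may assume that $\Theta_0=1$ and
\begin{equation}\label{normal}
V(x^0,x)\le1,\qquad \|x-x^0\|\le\sqrt2,\qquad \|x-y\|\le3\qquad(x,y\in X).
\end{equation}

For a level $\tau\in\mathbb R$ define
\[
\varphi_0=\frac{4(f-\tau)}{\varepsilon}-1,\qquad \varphi_m=\frac{4g_m}{\varepsilon}-1\quad(m\ge1).
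\]
The returned subgradients of $\varphi_m$ have norm at most $4\kappa_m$. If $\tau\ge f^*$, then $\varphi_m(x_*)\le-1$ for all $m$. A \emph{correct answer} for the level $\tau$ is either a point $x\in X$ with $\varphi_m(x)\le1$ for all $m$, or the word NO, provided that $\tau<f^*$.

\begin{lemma}\label{lem:levels}
An $\varepsilon$-solution can be obtained from one call to $f$ and correct answers for $O(\Lg)$ adaptively chosen levels. No Lipschitz constants need to be known.
\end{lemma}

\begin{proof}
Let $\tau_i=f(x^0)-2\|\nabla f(x^0)\|_*+i\varepsilon/2$. By \eqref{normal}, $\tau_0\le f^*$, and $\tau_i\ge f^*$ for $i\ge8\kappa_0$. Try $i=1,2,4,\dots$ until the answer is a point. Then bisect between this index and the previous one, or $0$ if there is none. We obtain an index $i$ such that $\tau_{i-1}\le f^*$ and the answer for $\tau_i$ is a point $x$. It satisfies $f(x)\le\tau_i+\varepsilon/2\le f^*+\varepsilon$ and $g_m(x)\le\varepsilon/2$ for $m\ge1$.
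\end{proof}

We also recall the standard Lipschitz envelope. It is used only in the analysis.

\begin{lemma}\label{lem:envelope}
Let $\varphi$ be convex and continuous on $X$, and let $k>0$. The function
\[
\widetilde\varphi(x)=\min_{y\in X}\{\varphi(y)+k\|x-y\|\}
\]
is convex and $k$-Lipschitz on $E$. If $v$ is a subgradient of $\varphi$ at $x\in X$ with $\|v\|_*\le k$, then $\widetilde\varphi(x)=\varphi(x)$ and $v\in\partial\widetilde\varphi(x)$.
\end{lemma}

\begin{proof}
The expression in braces is jointly convex and is $k$-Lipschitz in $x$, which gives the first claim. For $y\in X$ and $x'\in E$,
\[
\varphi(y)+k\|x'-y\|\ge\varphi(x)+\langle v,y-x\rangle+\langle v,x'-y\rangle .
\]
Hence $\widetilde\varphi(x')\ge\varphi(x)+\langle v,x'-x\rangle$. Also $\widetilde\varphi(x)\le\varphi(x)$.
\end{proof}

\section{Mirror descent with long memory}

Fix an integer $N\ge1$ and put $z^t=x^0$ for $t\le1$. Given vectors $p^1,\dots,p^N\in E^*$, define
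\begin{equation}\label{step}
z^{t+1}=\arg\min_{z\in X}\Big\{\langle p^t,z\rangle+\sum_{s=1}^N\frac{V(z^{t+1-s},z)}{s(s+1)}\Big\}.
\end{equation}
As in ordinary mirror descent, this minimizes a linear function plus a multiple of $d$. We measure the oscillation of the trajectory by
\[
D_t=\sum_{i=1}^t e_i,\qquad e_i=\sum_{s=1}^N\frac{V(z^{i+1-s},z^{i+1})}{s(s+1)},\qquad D_0=0.
\]

\begin{lemma}\label{lem:memory}
Let $1\le r\le t\le N$. For every $x\in X$,
\begin{equation}\label{regret}
\sum_{i=1}^t\langle p^i,z^i-x\rangle+\frac{D_t}{2}\le\ln(N+1)+2\sum_{i=1}^t\|p^i\|_*^2 .
\end{equation}
If $y$ is the mean of $z^r,\dots,z^t$, then
\begin{equation}\label{oscillation}
\|y-z^r\|^2\le2(D_{t-1}-D_{r-1})\ln N .
\end{equation}
\end{lemma}

\begin{proof}
The optimality condition for \eqref{step} and the identity
\[
\langle\nabla d(z')-\nabla d(z),x-z'\rangle=V(z,x)-V(z',x)-V(z,z')
\]
give
\[
\langle p^i,z^{i+1}-x\rangle\le\sum_{s=1}^N\frac{V(z^{i+1-s},x)-V(z^{i+1},x)}{s(s+1)}-e_i .
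\]
The term $s=1$ shows that $e_i\ge\frac14\|z^i-z^{i+1}\|^2$. Therefore
\[
\langle p^i,z^i-z^{i+1}\rangle\le2\|p^i\|_*^2+e_i/2 .
\]
Add the two inequalities and sum over $i$. For fixed $s$ the numerators telescope to at most $sV(x^0,x)\le s$. Since $\sum_{s=1}^N1/(s+1)\le\ln(N+1)$, we get \eqref{regret}.

Now write $\zeta_1,\dots,\zeta_n$ for $z^r,\dots,z^t$. Summing the increments of the running mean gives
\[
y-\zeta_1=\sum_{1\le i<j\le n}\frac{\zeta_j-\zeta_i}{j(j-1)} .
\]
The coefficients add up to $\sum_{j=2}^n1/j\le\ln N$, and $j(j-1)\ge(j-i)(j-i+1)$. By the triangle and Cauchy--Schwarz inequalities,
\[
\|y-\zeta_1\|^2\le\ln N\sum_{i<j}\frac{2V(\zeta_i,\zeta_j)}{(j-i)(j-i+1)}\le2(e_r+\dots+e_{t-1})\ln N .\qedhere
\]
\end{proof}

We now describe the method for one level $\tau$. Its inputs are an integer $q\ge1$, a number $K\ge q$, and guesses $k_0,\dots,k_M\in[q,K]$ for the constants of $\varphi_0,\dots,\varphi_M$. The number $q$ is the number of underestimates to be tolerated. Put
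\[
\Lambda=15+3\ln\big((M+1)K\big),\qquad N=\lceil400\Lambda^2K^2\rceil,\qquad\beta=\Lambda/N .
\]
We have $2\ln K\le\frac23\Lambda-10$ and $2\ln\Lambda\le\frac13\Lambda+3$, so
\begin{equation}\label{parameters}
\ln(N+1)\le7+2\ln\Lambda+2\ln K\le\Lambda,\qquad e^{1+6\beta K}\le3 .
\end{equation}

\emph{Blocks.} Each function divides the sequence $z^1,z^2,\dots$ into its own blocks of consecutive iterates. The open block of function $m$ has first point $a_m$, length $j_m$ and mean $y_m$. To \emph{close} it means to add $j_m\varphi_m(y_m)$ to a running total $P_m$. While the block is open, a stored number $b_m$ stands in for $\varphi_m(y_m)$.

\emph{Epochs and alarms.} The run is divided into epochs, and all blocks are closed at the end of each epoch. Every call, to $\varphi_m$ at $x$, is followed by two tests.
\begin{itemize}
\item If $\|\nabla\varphi_m(x)\|_*>k_m$, an \emph{alarm} occurs. We set $k_m=K$, discard the current epoch and start the next one. Discarding restores the step number, the iterates and all totals to their values at the start of the epoch.
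\item Otherwise, if $\varphi_m(x)>3k_m$, the run stops with the answer NO.
\end{itemize}

\begin{algorithm}[ht]
\caption{Mirror descent with long memory for one level}\label{alg}
Set $t=0$, $S_0=0$ and $P_m=0$ for $m=0,\dots,M$. Perform at most $9q$ epochs, discarded ones included. If the run has not stopped by then, return FAIL. An epoch consists of the following lines.
\begin{enumerate}
\item Increase $t$ by one. For each $m$:
\begin{itemize}
\item if $m$ has no open block, open one and set $a_m=z^t$, $b_m=\varphi_m(a_m)$;
\item append $z^t$ to the block and update $j_m$ and $y_m$;
\item if $\beta k_mj_m\|y_m-a_m\|>1$, set $b_m=\varphi_m(y_m)$ and \emph{mark} the block.
\end{itemize}
\item Set $\widehat u_m=\frac{\Lambda}{M+1}\exp\big(\beta(P_m+j_mb_m)\big)$. If $\sum_m\widehat u_m>9\Lambda$, return FAIL.
\item Draw at most one index, choosing $m$ with probability $\pi_m=40\beta k_m^2\widehat u_m$. If none is drawn, set $p^t=0$ and $S_t=S_{t-1}$. If $m$ is drawn, call $\varphi_m$ at $y_m$, let $v_m=\nabla\varphi_m(y_m)$, and set
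\begin{gather*}
\ell_m=\max\{\varphi_m(y_m)+\langle v_m,z^t-y_m\rangle,\,-4k_m\},\qquad
\alpha_m=\frac{e^{\beta j_m(\varphi_m(y_m)-b_m)}}{40k_m^2},\\
h_t=\alpha_m(1+q\alpha_m\ell_m),\qquad p^t=h_tv_m,\qquad S_t=S_{t-1}+h_t\ell_m .
\end{gather*}
\item Compute $z^{t+1}$ by \eqref{step}. If $S_t+D_t/2>\Lambda$, return NO.
\item Close the marked blocks. Go to line 6 if $t=N$, or if the epoch has at least $N/q$ steps, or if $D_t$ has grown by at least $\Lambda/q$ during the epoch. Otherwise go to line 1.
\item Close all open blocks. If $t<N$, start the next epoch. If $t=N$, return $\bar z=\frac1N\sum_{i=1}^Nz^i$ when all $P_m\le N$, and FAIL otherwise.
\end{enumerate}
\end{algorithm}

The draw in line 3 of Algorithm \ref{alg} is well defined, because $\sum_m\pi_m\le360\Lambda^2K^2/N\le1$. The calls made in line 3 will be called \emph{random calls}, and all other calls \emph{checks}.

\begin{theorem}\label{th:main}
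Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] For any inputs, every answer other than FAIL is correct.
\item[(b)] For any inputs, let $\bar k_m$ be the final value of $k_m$. Function $m$ is checked at most $18q+36\Lambda^{4/3}\bar k_m^{2/3}$ times. The numbers $n_m'$ of random calls satisfy
\[
\sum_m n'_m\le18N,\qquad \Ex\sum_m\frac{n'_m}{\bar k_m^2}=O(\Lambda^2).
\]
\item[(c)] Suppose that $K\ge4\kappa$ and that initially $k_m<4\kappa_m$ for at most $q$ indices. Then the probability of FAIL is at most $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) \emph{One step.} The guesses are constant during an epoch. Let $\widetilde\varphi_m$ be the envelope of $\varphi_m$ with the current constant $k_m$. By Lemma \ref{lem:envelope}, a call that raises no alarm returns a value and a subgradient of $\widetilde\varphi_m$.

After line 1 of step $t$ define
\[
Q_m(t)=P_m+j_m\widetilde\varphi_m(y_m),\qquad u_m(t)=\frac{\Lambda}{M+1}e^{\beta Q_m(t)},\qquad U_t=\sum_mu_m(t).
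\]
Put also $Q_m(0)=0$, so that $U_0=\Lambda$. If a block is closed after step $t$, then $Q_m(t)$ equals the new value of $P_m$. In particular, at the end of an epoch that is not discarded, $U_t$ depends only on the totals $P_m$. Later changes of the guesses do not affect it.

For the analysis, define $v_m$, $\ell_m$ and $\alpha_m$ for \emph{every} $m$ by the formulas of line 3, with $\widetilde\varphi_m$ in place of $\varphi_m$. Here $v_m$ is the oracle's subgradient at $y_m$ if its norm is at most $k_m$, and a fixed element of $\partial\widetilde\varphi_m(y_m)$ otherwise. If $m$ is drawn and raises no alarm, these are the values that the algorithm computes.

The marking rule gives $\beta j_m|\widetilde\varphi_m(y_m)-b_m|\le1$. Hence
\begin{equation}\label{weights}
e^{-1}\le\frac{u_m(t)}{\widehat u_m}\le e,\qquad \alpha_m\le\frac{e}{40k_m^2},\qquad \pi_m\alpha_m=\beta u_m(t).
\end{equation}
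The call at $a_m$ passed both tests. So by \eqref{normal},
\[
\widetilde\varphi_m(y_m)+\langle v_m,z^t-y_m\rangle\le\widetilde\varphi_m(z^t)\le\varphi_m(a_m)+3k_m\le6k_m .
\]
Since $q\le k_m$, it follows that
\begin{equation}\label{small}
|\ell_m|\le6k_m,\qquad|q\alpha_m\ell_m|\le6e/40<1/2 .
\end{equation}

If $j_m\ge2$, let $y_m^-$ be the previous mean of the block. Then $(j_m-1)(y_m-y_m^-)=z^t-y_m$, and convexity gives
\begin{align}
Q_m(t)-Q_m(t-1)&=\widetilde\varphi_m(y_m)+(j_m-1)\big(\widetilde\varphi_m(y_m)-\widetilde\varphi_m(y_m^-)\big)\notag\\
&\le\widetilde\varphi_m(y_m)+\langle v_m,z^t-y_m\rangle\le\ell_m.\label{increment}
\end{align}
If $j_m=1$, the increment is $\widetilde\varphi_m(z^t)$ and the same bound holds. Using $1-e^{-x}\le x$ and \eqref{weights}, we obtain
\begin{equation}\label{drift}
U_t-U_{t-1}\le\beta\sum_mu_m(t)\ell_m=\sum_m\pi_m\alpha_m\ell_m .
\end{equation}

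2) \emph{Correctness.} If $\bar z$ is returned, Jensen's inequality gives $\varphi_m(\bar z)\le P_m/N\le1$ for all $m$. If a call produces NO, then $\varphi_m>0$ on $X$ by \eqref{normal}, so $\tau<f^*$.

It remains to show that line 4 never returns NO when $\tau\ge f^*$. In this case $\varphi_m(x_*)\le-1$. Let $m$ be drawn at step $t$ without an alarm. Then
\[
\ell_m+1\le\langle v_m,z^t-x_*\rangle .
\]
For the first expression in the definition of $\ell_m$ this is the subgradient inequality. For the second it follows from $1-4k_m\le-3k_m$ and \eqref{normal}. By \eqref{weights} and \eqref{small}, $0\le h_t\le1/(2k_m^2)$, so $2\|p^t\|_*^2\le h_t$. Thus
\[
S_t-S_{t-1}\le\langle p^t,z^t-x_*\rangle-2\|p^t\|_*^2 .
\]
This also holds when no index is drawn. The iterates that have not been discarded form a sequence \eqref{step}. Hence \eqref{regret} and \eqref{parameters} give $S_t+D_t/2\le\Lambda$, which proves (a).

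3) \emph{Number of calls.} Consider any epoch, discarded or not. It has at most $\lceil N/q\rceil\le2N/q$ steps, and before its last step $D$ has grown by less than $\Lambda/q$.

For a block $I=\{z^r,\dots,z^t\}$ of function $m$, put $\Delta_I=D_{t-1}-D_{r-1}$. Over the blocks of $m$ in this epoch,
\[
\sum_I|I|\le2N/q,\qquad\sum_I\Delta_I\le\Lambda/q .
\]
By \eqref{oscillation}, a marked block satisfies $1\le2\Lambda\beta^2k_m^2|I|^2\Delta_I$. Take cube roots, sum, and apply H\"older's inequality. The number of marked blocks is at most
\[
(2\Lambda\beta^2k_m^2)^{1/3}\sum_I|I|^{2/3}\Delta_I^{1/3}
\le\Big(2\Lambda\beta^2k_m^2\cdot\frac{4N^2}{q^2}\cdot\frac{\Lambda}{q}\Big)^{1/3}
=\frac{2\Lambda^{4/3}k_m^{2/3}}{q}.
\]
At most one block of $m$ in the epoch is unmarked. Each block needs at most two checks, and there are at most $9q$ epochs. This gives the bound on checks.

There are at most $18N$ steps in all. At each draw, the conditional expectation of $k_m^{-2}$ for the drawn index (zero if there is none) is $40\beta\sum_m\widehat u_m\le360\Lambda^2/N$. Since $k_m\le\bar k_m$, part (b) follows.

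4) \emph{A bound that survives discarding.} At a draw, let $\xi=\alpha_m\ell_m$ if $m$ is drawn, and $\xi=0$ if no index is drawn. Put
\[
Y=\exp\big(q(U_t-U_{t-1}-\xi-q\xi^2)\big).
\]
Condition on all earlier draws, including discarded ones. They determine $U_t$ and $U_{t-1}$. We have $e^{-x-x^2}\le1-x$ for $|x|\le1/2$. So \eqref{small} and \eqref{drift} give, for the conditional expectation,
\[
\Ex Y\le e^{q(U_t-U_{t-1})}(1-q\,\Ex\xi)\le e^{q(U_t-U_{t-1}-\Ex\xi)}\le1 .
\]

Fix a set $A\subset\{1,\dots,9q\}$. The number of the current epoch is known before each draw. Hence the running product of the factors $Y$ from the epochs in $A$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it ever exceeds $2^{9q+1}$ with probability at most $2^{-9q-1}$. So with probability at least $1/2$, none of the $2^{9q}$ products ever exceeds this value. From now on we assume this event.

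Whenever line 4 is reached, $S_t-S_{t-1}=\xi+q\xi^2$. Let $A$ consist of the current epoch and the earlier epochs that were not discarded. The product for this $A$ equals $\exp(q(U_t-U_0-S_t))$. Therefore
\[
U_t-\Lambda-S_t\le\frac{(9q+1)\ln2}{q}\le\Lambda .
\]
If line 4 does not return NO, then $S_t\le\Lambda-D_t/2$, and so
\begin{equation}\label{invariant}
U_t+D_t/2\le3\Lambda .
\end{equation}
This also holds for $t=0$.

5) \emph{The three ways to fail.} In line 2, the bounds \eqref{parameters}--\eqref{increment} and \eqref{invariant} give
\[
\sum_m\widehat u_m\le eU_t\le e^{1+6\beta K}U_{t-1}\le9\Lambda .
\]
In line 6 with $t=N$, the bound $u_m(N)\le3\Lambda$ gives $\beta P_m\le\ln(3(M+1))\le\Lambda$, that is, $P_m\le N$. So neither line returns FAIL.

Finally, count the epochs that do not stop the run. Under the assumptions of (c), only an underestimated function can raise an alarm, and it can do so only once. So at most $q$ epochs are discarded. Of the others, at most $q$ end because of their length. By \eqref{invariant}, at most $6q$ end because $D$ has grown. The total is at most $8q<9q$, so the limit on epochs does not cause FAIL. This proves (c).
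\end{proof}

\section{The case of known Lipschitz constants}

Suppose that $L_0,\dots,L_M$ are given. For each level required by Lemma \ref{lem:levels}, run Algorithm \ref{alg} with
\[
q=1,\qquad k_m=4\kappa_m,\qquad K=4\kappa,
\]
and repeat the run until its answer is not FAIL.

\begin{theorem}\label{th:known}
This method stops with probability one and returns an $\varepsilon$-solution of \eqref{problem}. There are numbers $\theta_m\ge0$, depending on the problem, such that $\sum_{m=0}^M\theta_m\le1$ and
\begin{equation}\label{profile}
\Ex n_m=O\big(\Lg^{7/3}\kappa_m^{2/3}+\Lg^3\theta_m\kappa_m^2\big),\qquad m=0,\dots,M.
\end{equation}
Consequently, for all prices $c_0,\dots,c_M\ge0$,
\begin{equation}\label{prices}
\Ex\sum_{m=0}^Mc_mn_m=O\Big(\Lg^{7/3}\sum_{m=0}^Mc_m\kappa_m^{2/3}+\Lg^3\max_{0\le m\le M}c_m\kappa_m^2\Big).
\end{equation}
\end{theorem}

\begin{proof}
No alarm can occur, and $\Lambda=O(\Lg)$. By Lemma \ref{lem:levels} and parts (a) and (c) of Theorem \ref{th:main}, the result is an $\varepsilon$-solution and the expected number of runs is $O(\Lg)$.

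Part (b) applies to each run conditionally on the earlier ones. So function $m$ is checked $O(\Lg^{7/3}\kappa_m^{2/3})$ times in expectation. The total numbers $n'_m$ of random calls satisfy $\sum_m\Ex n'_m/\kappa_m^2\le C\Lg^3$ with an absolute constant $C$. Take $\theta_m=\Ex n_m'/(C\Lg^3\kappa_m^2)$. This gives \eqref{profile}, and \eqref{prices} follows by summation.
\end{proof}

\begin{remark}
The stopping rule of \cite[Algorithm 3]{SASB} implies $\sum_mN_m/\kappa_m^2\le3$, where $N_m$ is the number of steps taken along $g_m$. The second term of \eqref{profile} preserves this property up to logarithmic factors. The first term replaces the $O(\kappa^2)$ evaluations of each constraint that are made there to choose the steps. Apart from the logarithm, it does not depend on the other functions.
\end{remark}

\section{An adaptive method for unknown Lipschitz constants}

Now suppose that no constants are given. For each level required by Lemma \ref{lem:levels}, go through the budgets $B=M,2M,4M,\dots$ and run Algorithm \ref{alg} twice for each budget, with
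\begin{equation}\label{guesses}
q=\big\lfloor\min\{B/M,\,B^{1/3}\}\big\rfloor,\quad k_0=K=4\sqrt B,\quad
k_m=\min\{K,\,4(B/m)^{3/2}\}\ \ (m\ge1).
\end{equation}
Stop at the first answer other than FAIL. The inputs are admissible, since $1\le q\le k_m\le K$. In effect, the constraint in position $m$ is checked about $B/m$ times unless it raises an alarm.

The cost depends on the numbering of the constraints through
\[
W=\min_{J\subset\{1,\dots,M\}}\Big\{M|J|+\max_{1\le m\le M,\ m\notin J}m\,\kappa_m^{2/3}\Big\},
\]
where an empty maximum is zero. Note that $M\le W\le M\kappa^{2/3}$.

\begin{theorem}\label{th:adaptive}
The adaptive method stops with probability one and returns an $\varepsilon$-solution of \eqref{problem}. Its expected number of calls is $O\big(\Lg^{10/3}(W+\kappa^2)\big)$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:main}(a), the answers are correct whatever the budget. At most $9q$ guesses are raised during a run. So by Theorem \ref{th:main}(b), a run with budget $B$ makes
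\[
O\Big(Mq+\Lambda^{4/3}\Big(\sum_{m=1}^M\frac Bm+qK^{2/3}\Big)+\Lambda^2K^2\Big)=O\big(B\ln^{7/3}(3B)\big)
\]
calls.

Let $B\ge B_*:=W+\kappa^2$, and let $J$ attain the minimum defining $W$. Then $k_0=K\ge4\kappa$. For a constraint $m\notin J$ we have $m\kappa_m^{2/3}\le B$, so $k_m\ge4\kappa_m$. Moreover,
\[
|J|\le W/M\le\min\{B/M,\kappa^{2/3}\}\le\min\{B/M,B^{1/3}\},
\]
so $|J|\le q$. By Theorem \ref{th:main}(c), both runs with this budget fail with probability at most $1/4$.

Since $\ln(3B_*)=O(\Lg)$, the expected cost of one level is
\[
O\Big(B_*\sum_{i\ge0}2^i4^{-i}(\Lg+i)^{7/3}\Big)=O(B_*\Lg^{7/3}).
\]
There are $O(\Lg)$ levels.
\end{proof}

\begin{corollary}\label{cor:sorted}
If $L_1\ge L_2\ge\dots\ge L_M$, the expected number of calls of the adaptive method is
\[
O\Big(\Lg^{10/3}\Big(\sum_{m=1}^M\kappa_m^{2/3}+\kappa^2\Big)\Big).
\]
\end{corollary}

\begin{proof}
Take $J=\varnothing$ and use $m\kappa_m^{2/3}\le\sum_{i=1}^m\kappa_i^{2/3}$.
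\end{proof}

\begin{corollary}\label{cor:unsorted}
For any numbering of the constraints, the expected number of calls of the adaptive method is $O\big(\Lg^{10/3}(MH+\kappa^2)\big)$.
\end{corollary}

\begin{proof}
The set $J=\{m\ge1:\kappa_m^{2/3}\ge H+1\}$ has at most $H$ elements. Hence $W\le M(2H+1)\le3MH$.
\end{proof}

\section{Lower bounds and comparison of the estimates}

In this section $X$ is the unit Euclidean ball in $\mathbb R^\nu$, $d(x)=\frac12\|x\|_2^2$ and $\Theta_0=1$. After scaling the functions we may take $\varepsilon=1$. Fix numbers $L_m=\kappa_m\ge6$ for $m=0,\dots,M$. The dimension $\nu$ is assumed to exceed a sufficiently large fixed polynomial in $M$ and $\kappa$. A randomized method \emph{solves} a class of problems if on each of them it returns an $\varepsilon$-solution with probability at least $2/3$.

Part (i) of the next lemma is classical; see \cite{NY,WS}. Part (ii) adapts the chain construction of \cite{CJJS}. We give the proofs because we need to know how many of the functions are nonzero.

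\begin{lemma}\label{lem:hard}
Let $6\le\gamma\le\kappa$.
\begin{enumerate}
\item[(i)] Fix $m\in\{0,\dots,M\}$. Consider the problems in which $g_m$ has constant $\gamma$ and all other functions vanish. A method that solves them makes, on one of them, $\Omega(\gamma^2)$ calls to $g_m$ in expectation.
\item[(ii)] Let $A$ be a set of $r$ constraint indices, and let $T$ be an integer with $1\le T\le r/2$ and $6T^{3/2}\le\gamma$. Consider the problems in which $T$ constraints with indices in $A$ have constant $\gamma$ and all other functions vanish. A method that solves them makes, on one of them, $\Omega(rT)$ calls to the constraints in $A$ in expectation.
\end{enumerate}
\end{lemma}

\begin{proof}
Calls to functions that vanish throughout the class give no information, and we ignore them. Let $w_1,\dots,w_T$ be a uniformly random orthonormal system, where in part (i) we take $T=\lfloor\gamma^2/9\rfloor$. Write $x_i=\langle w_i,x\rangle$ and $\bar x=T^{-1/2}\sum_iw_i\in X$.

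In both parts we run the method, for a bounded number of calls, against an auxiliary oracle. This oracle reveals $w_1,w_2,\dots$ in order, and its replies involve only revealed vectors. Consider the $t$-th point chosen by the method, whether it is a query or the output. The event that $w_i$ is still hidden at that moment, and the point itself on this event, are determined by $w_1,\dots,w_{i-1}$ and by randomness independent of the system. Given these data, $\Ex x_i^2\le1/(\nu-T)$.

The number of points below and $1/\delta$ are polynomial in $M$ and $\kappa$. So Chebyshev's inequality and a union bound show that, with probability at least $23/24$,
\begin{equation}\label{hidden}
|x_i|\le\delta\quad\text{for every chosen point $x$ and every $w_i$ hidden at that moment.}
\end{equation}

(i) Let $\delta=1/(2\gamma T)$ and
\[
g_m(x)=\max_{1\le i\le T}\{\gamma(T^{-1/2}-x_i)-i/T\}.
\]
The true oracle returns the gradient of the first maximal term. Since $g_m(\bar x)<0$, every $\varepsilon$-solution has $g_m\le1$, whether $g_m$ is a constraint or the objective.

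At the $t$-th call the auxiliary oracle reveals $w_t$ and uses only the terms $i\le t$. Under \eqref{hidden} no later term exceeds term $t$, so the two oracles agree. An output produced after fewer than $T$ calls then has $g_m\ge3-1/(2T)-1>1$. Hence the method makes at least $T$ calls with probability at least $2/3-1/24$.

(ii) Let $\delta=1/\gamma$, and let $\sigma:\{1,\dots,T\}\to A$ be an independent uniformly random injection. With the convention $x_0=T^{-1/2}$, put
\[
g_{\sigma(i)}(x)=\max\Big\{0,\ \frac\gamma2(x_{i-1}-x_i)-1\Big\},\qquad i=1,\dots,T.
\]
The true oracle returns the zero subgradient whenever the value is zero. The point $\bar x$ is feasible, and every $\varepsilon$-solution satisfies
\[
x_T\ge T^{-1/2}-4T/\gamma\ge2T/\gamma>\delta .
\]

Suppose that $j$ vectors have been revealed. The auxiliary oracle reveals $w_{j+1}$ when function $\sigma(j+1)$ is called. It replies truthfully for $\sigma(1),\dots,\sigma(j+1)$, and returns zero value and zero subgradient for all other indices. Under \eqref{hidden} it agrees with the true oracle, and the output can be an $\varepsilon$-solution only if all $T$ vectors have been revealed.

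Call the period with exactly $j$ revealed vectors phase $j$, where $0\le j<T$. Condition on the method's randomness, on the system $(w_i)$ and on $\sigma(1),\dots,\sigma(j)$. The calls of phase $j$ then follow a fixed sequence until $\sigma(j+1)$ is hit, and $\sigma(j+1)$ is uniform on at least $r/2$ indices. So the phase is completed within $r/32$ calls with probability at most $1/16$.

If all phases are completed within $rT/64$ calls, at least $T/2$ of them are this short. By Markov's inequality this has probability at most $1/8$. Thus, with the true oracle, the method succeeds within $rT/64$ calls with probability at most $1/8+1/24=1/6$. It therefore makes more than $rT/64$ calls with probability at least $1/2$.

In both parts the bound on the expected number of calls holds on average over the random problem, and hence for some fixed problem.
\end{proof}

\begin{theorem}\label{th:lower}
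Let $X$ be a Euclidean ball of dimension as above, and let all $\kappa_m\ge6$. The following bounds hold even for methods that are given the numbers $\kappa_0,\dots,\kappa_M$.
\begin{enumerate}
\item[(a)] Suppose that a method solves the problems in which each $g_m$ has constant $\kappa_m$. Then for any prices $c_m\ge0$ there is such a problem with
\[
\Ex\sum_{m=0}^Mc_mn_m=\Omega\Big(\Lg^{-2}\sum_{m=0}^Mc_m\kappa_m^{2/3}+\max_{0\le m\le M}c_m\kappa_m^2\Big).
\]
\item[(b)] Suppose that a method solves the problems in which the objective has constant $\kappa_0$ and the constraints have constants $\kappa_1,\dots,\kappa_M$ in some order. Then there is such a problem with $\Ex\sum_mn_m=\Omega(MH+\kappa^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
It is enough to obtain each term on a separate problem. Lemma \ref{lem:hard}(i) gives the terms $\max_mc_m\kappa_m^2$ and $\kappa^2$. The former also covers $c_0\kappa_0^{2/3}$.

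(a) Let $\Sigma=\sum_{m\ge1}c_m\kappa_m^{2/3}$. Split the constraints into $O(\Lg)$ classes $\gamma\le\kappa_m<2\gamma$, where $\gamma=6,12,24,\dots$ Choose a class that contributes $\Omega(\Sigma/\Lg)$ to the sum, and sort its prices as $c_{(1)}\ge c_{(2)}\ge\dots$ Since
\[
\sum_ic_{(i)}\le(1+\ln M)\max_r rc_{(r)},
\]
there is an $r$ with $rc_{(r)}\gamma^{2/3}=\Omega(\Sigma/\Lg^2)$.

Let $T=\lfloor(\gamma/6)^{2/3}\rfloor$. If $r\ge2T$, apply Lemma \ref{lem:hard}(ii) to the $r$ most expensive constraints of the class. The expected cost is $\Omega(c_{(r)}rT)=\Omega(\Sigma/\Lg^2)$. If $r<2T$, then $rc_{(r)}\gamma^{2/3}\le2\max_mc_m\kappa_m^2$, and the bound is already proved.

(b) For $M=1$ the term $\kappa^2$ dominates, so let $M\ge2$. At least $H$ of the constraint constants are $\ge\gamma:=\max\{6,H^{3/2}\}$. Put
\[
T=\min\big\{\lfloor(\gamma/6)^{2/3}\rfloor,\ \lfloor M/2\rfloor\big\}.
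\]
Then $1\le T\le H$ and $T=\Omega(H)$. Every problem of Lemma \ref{lem:hard}(ii) with $A=\{1,\dots,M\}$ has the prescribed constants in some order. The lemma gives $\Omega(MH)$.
\end{proof}

\begin{remark}
The constants are upper bounds, but the hard problems can be made to attain them. Add a coordinate $x'$ orthogonal to all $w_i$, and replace each $g_m$ by $\max\{g_m,L_m(x'-1/2)\}$, where $L_m$ is the constant assigned to it. The new term is active near the unit vector of this coordinate, so the exact Lipschitz constant is $L_m$. A call to the new function can be simulated by one call to the old one. The new functions dominate the old ones and are nonpositive at $\bar x$, so the proof still applies.
\end{remark}

Table \ref{table} compares the bounds. Its last column is the example in which $M=\kappa^2$ and the $m$-th largest constraint constant is $\max\{6,\kappa/m\}$. Here $\sum_m\kappa_m^{2/3}=O(\kappa^2)$, and $H$ is of order $\kappa^{2/5}$. By Theorem \ref{th:lower}, the last two exponents cannot be improved. So in this example, sorting the constraints saves a factor $\kappa^{2/5}$ up to logarithms.

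\begin{table}[ht]
\centering
\caption{Number of calls, with logarithmic factors omitted}\label{table}
\begin{tabular}{|l|l|c|c|}
\hline
Method & Known about the constants & Bound & Example\\ \hline
Switching \cite{SASB} & nothing & $M\kappa^2$ & $\kappa^4$\\ \hline
Ball acceleration \cite{Asi} & a common bound & $M\kappa^{2/3}+\kappa^2$ & $\kappa^{8/3}$\\ \hline
Corollary \ref{cor:unsorted} & nothing & $MH+\kappa^2$ & $\kappa^{12/5}$\\ \hline
Corollary \ref{cor:sorted} & their order & $\sum_m\kappa_m^{2/3}+\kappa^2$ & $\kappa^2$\\ \hline
\end{tabular}
\end{table}

\section{Concluding remarks}

Sorting the constraints by subgradient norm, as suggested in \cite{SASB}, turns out to be the right prior information. For the total number of calls in high dimension, the order is as useful as the values of the constants, up to logarithmic factors. Conversely, the list of values without the order is, up to the same factors, no more useful than no information at all.

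Individual tolerances $g_m(x)\le\varepsilon_m$ are covered by multiplying $g_m$ by $\varepsilon/\varepsilon_m$. All results then hold with $\kappa_m=\max\{1,L_m\Theta_0/\varepsilon_m\}$.

The results concern oracle calls. As written, a step of Algorithm \ref{alg} also uses one prox-minimization and $O(M+N)$ vector operations. We make no claim that its running time or its powers of the logarithm are optimal, and we have not tested it numerically. It would be interesting to find the corresponding bounds for smooth constraints whose gradients have unequal Lipschitz constants.

\end{document}
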